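\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{coro}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{eg}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}

\title{A Short Proof of the Regret Bound for Distributionally Robust Individualized Treatment Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributionally robust individualized treatment rule maximizes the worst-case value over covariate distributions near the training one. Mo, Qi and Liu (2020) estimate it by minimizing over a decision function and two dual variables, and their main theorem bounds the regret of the minimizer. We give a short, self-contained proof in which the dual variables never enter an empirical process. One deterministic lemma shows that a dual pair that is optimal for a loss distribution is nearly optimal for nearby distributions. One concentration lemma shows that the empirical and population loss distributions are close. The printed theorem needs amendments, to its tuning conditions and, for finite power order, to its range of sample sizes; counterexamples show that it is false without them. With these amendments we recover the whole conclusion, including the bound on the joint dual objective and the stated constants. For large samples our constants are smaller.
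\end{abstract}

\section{Introduction}

An \textit{individualized treatment rule (ITR)} assigns a treatment according to the covariates of an individual, and is judged by the mean outcome it produces (Manski, 2004; Qian and Murphy, 2011). The population in which a rule is used often differs from the one in which it was learned. Mo, Qi and Liu (2020), hereafter MQL, therefore proposed the \textit{distributionally robust ITR (DR-ITR)}. It guards against every change of covariate distribution whose density ratio has $L^k$-norm at most $c$. Their main theorem (Proposition 5 there) bounds its regret by a term of order $n^{-\beta/(2\beta+1)}$ plus a multiple of the error in estimating the \textit{conditional treatment effect (CTE)}. Here $\beta$ is an approximation exponent.

The difficulty is that the empirical objective contains two dual variables $(\eta,\lambda)$ and is singular at $\lambda=0$. One approach is to control the objective jointly in all its arguments. As outlined in their Section 3, MQL keep $\lambda$ away from zero by a bounded density assumption and use Lipschitz constants that grow as $\lambda^{-q}$, where $q=k/(k-1)$. (We compare with that outline, and have not consulted their supplement.) Without a density assumption, Duchi and Namkoong (2021) obtained the minimax rate $n^{-1/\max(q,2)}$, up to logarithms, by covering numbers. Zhou and Liu (2026) obtained $n^{-1/(2q)}$ by Rademacher complexity, and Aigner-Horev et al.\ (2026) treated the 0--1 loss. Kallus et al.\ (2022) and Mandal (2026) gave regret bounds for other robust policy estimators.

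A second approach, which is the closest to ours, estimates the distribution of the loss and then uses continuity of the risk functional. Prashanth and Bhat (2019) did this in the Wasserstein distance, and Leqi et al.\ (2022) did it uniformly over a hypothesis class; see also Lee et al.\ (2020). These results do not give the theorem of MQL. For finite $k$ the robust risk is not globally Lipschitz in the 1-Wasserstein distance. Moreover, the theorem also bounds the population objective at the \textit{estimated} dual variables.

In this paper, we overcome both obstacles with one elementary lemma. An optimal $\eta$ leaves probability at least $c^{-q}$ at or above it. If the loss is close to a variable with bounded density, this mass cannot all sit near $\eta$, and so $\lambda$ is not small. A tangent-line inequality then carries the pair $(\eta,\lambda)$ from one loss to the other. Using the lemma once in each direction gives the regret bound. We need no compact range for the dual variables, no Lipschitz estimates or uniform convergence in them, and no strong duality. The only probabilistic tools we quote are symmetrization, contraction and McDiarmid's inequality.

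Section 2 sets up the problem and states the lemma. Section 3 gives the regret bound and compares it with the printed statement. Section 4 contains the counterexamples, on which the proof does not depend, and Section 5 concludes. The Supplementary Material at the end contains the complete proof.

\section{Methodology}

We first restate the objects of MQL in terms of one scalar function. Fix $k\in(1,\infty]$ and $c>1$, and let $q\in[1,\infty)$ satisfy $1/k+1/q=1$. We omit the indices $k,c$ from the notation; our $q$ is their $k^\star$.

\subsection{The Dual Objective}

For $\eta\in\mathbb{R}$ and $\lambda\ge0$, define the nondecreasing convex function
\[
h_{\eta,\lambda}(z):=\frac{c\,(z-\eta)_+^q}{q\lambda^{q-1}}+\frac{c\lambda}{k}+\eta .
\]
If $k=\infty$, this means $c(z-\eta)_++\eta$, and $\lambda$ plays no role. If $k<\infty$ and $\lambda=0$, we use $0/0=0$ and $a/0=\infty$ for $a>0$. For a bounded random variable $Z$, put
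\begin{equation}\label{eq:rho}
\rho(Z):=\min_{\eta,\lambda}\E h_{\eta,\lambda}(Z)=\min_\eta\big\{\eta+c\|(Z-\eta)_+\|_q\big\}.
\end{equation}
The equality holds because, for $k<\infty$ and fixed $\eta$, differentiation gives the unique minimizer $\lambda=\|(Z-\eta)_+\|_q$. The last objective is continuous and at least $\max\{\eta,\ \eta+c(\E Z-\eta)\}$, so its minimum is attained. We call a minimizing pair $(\eta,\lambda)$ \textit{optimal for $Z$}.

\subsection{The Learning Problem}

Let $X\sim\bbP$ be the covariate vector in $\mathbb{R}^p$, and let $C(x)$ be the CTE. A decision function $f$ assigns the treatment $\sign f(x)$, where $\sign 0=1$. Its \textit{DR-risk} is
\[
\cR(f):=\sup\big\{\E[-w(X)C(X)\sign f(X)]:\ w\ge0,\ \E w(X)=1,\ \|w(X)\|_k\le c\big\}.
\]
Let $\psi$ be the smoothed ramp loss of Zhou et al.\ (2017), given by $\psi(u)=(1-u)_+^2$ for $u\ge0$ and $\psi(u)+\psi(-u)=2$. The function $\psi/2$ is nonincreasing and 1-Lipschitz, with values in $[0,1]$. Following MQL, we view it as a randomized assignment. Given $X$, let
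\[
Z_f:=\begin{cases}\phantom{-}C(X)&\text{with probability }\psi(f(X))/2,\\ -C(X)&\text{with probability }\psi(-f(X))/2.\end{cases}
\]
The two joint objectives and the optimal risk defined by MQL are then
\[
\cL(f,\eta,\lambda)=\E h_{\eta,\lambda}\big({-C(X)}\sign f(X)\big),\qquad
\cL_\psi(f,\eta,\lambda)=\E h_{\eta,\lambda}(Z_f),\qquad
\cR^*=\rho(-|C(X)|),
\]
and their surrogate risk is $\rho(Z_f)$. (Their formula for $\cL$ drops the first term of $h$ where $f(X)=0$. This only lowers $\cL$, so our upper bounds cover it too.)

Let $X_1,\dots,X_n$ be independent copies of $X$, with empirical average $\E_n$. Let $\widehat C_n$ be any estimate of $C$, possibly from the same data, with $\eps_n:=\|\widehat C_n-C\|_\infty<\infty$. Holding the data fixed, define $Z_{f,n}$ in the same way as $Z_f$, but with $X$ drawn uniformly from the sample. Define $\widehat Z_{f,n}$ by also replacing $C$ with $\widehat C_n$.

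Let $\cF$ be the reproducing kernel Hilbert space of a Gaussian kernel $\kappa(x,y)=\exp(-\sigma^2\|x-y\|^2)$. For a radius $r_n$, the estimator of MQL is any
\begin{equation}\label{eq:erm}
(\widehat f_n,\widehat\eta_n,\widehat\lambda_n)\in\operatorname*{argmin}_{\|f\|_\cF\le r_n,\ \eta\in\mathbb{R},\ \lambda\ge0}\E h_{\eta,\lambda}(\widehat Z_{f,n}).
\end{equation}

\subsection{Transferring an Optimal Pair}

Given $M,B>0$ with $2BM\ge1$, set
\[
\lambda_0:=\frac{1}{16Bc^{2q}},\qquad \Lambda:=c\,(72BMc^{2q})^{q-1}.
\]
In the next lemma, $\eps$ will be the plug-in error and $\Delta$ the sampling error.

\begin{lem}[Transfer]\label{lem:transfer}
Let $\eps,\Delta\ge0$, and let $U,V,T$ be random variables with
\[
|U|\le M+\eps,\qquad |U-V|\le\eps+T,\qquad 0\le T\le2M,\qquad \E T\le\Delta .
\]
Suppose that one of $U,V$ has a density bounded by $2B$. Let $(\eta,\lambda)$ be optimal for $U$, and put $\mu:=\max(\lambda,\Delta+\eps)$. Then:
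\begin{enumerate}[label=(\Roman*)]
\item if $k<\infty$, then $\lambda+\Delta+\eps\ge2\lambda_0$;
\item $\rho(V)\le\E h_{\eta,\mu}(V)\le\rho(U)+2\Lambda\Delta+2^qc\,\eps$.
\end{enumerate}
\end{lem}

Either variable may be the one with a density. Hence the lemma applies from the sample to the population and from the population to the sample.

\section{Theoretical Properties}

We now state the regret bound. A tuning parameter $\gamma$ determines a radius $r(\gamma)$, specified below, and the approximation error
\[
\cA(\gamma):=\inf\{\rho(Z_f):\|f\|_\cF\le r(\gamma)\}-\cR^*.
\]
The assumptions are those of MQL, with the amendments explained in Remark \ref{rmk:amend}.

\begin{asm}[Boundedness]\label{a:bdd} $|C(X)|\le M$ almost surely.\end{asm}
\begin{asm}[Diffuse Property]\label{a:diff} $C(X)$ has a Lebesgue density bounded by $B$.\end{asm}
\begin{asm}[Approximation Rate]\label{a:approx} For some $\beta\in(0,1]$ and $K_\cA<\infty$, we have $\cA(\gamma)\le K_\cA\gamma^{-\beta}$ for all $\gamma>0$.\end{asm}
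\begin{asm}[Tuning]\label{a:tune} We take $r_n=r(\gamma_n)$ with $\gamma_n\asymp n^{1/(2\beta+1)}$, and one of the following holds:
\begin{enumerate}[label=(\Roman*)]
\item $r(\gamma)=\gamma$ and $\E\|X\|^{2p+2}<\infty$;
\item $r(\gamma)=\sqrt\gamma$, with no condition on $X$.
\end{enumerate}
\end{asm}
\begin{asm}[Plug-in Consistency]\label{a:cte} $\eps_n\to0$ in probability.\end{asm}

Assumptions \ref{a:bdd} and \ref{a:diff} imply $2BM\ge1$. They also give every $Z_f$ a density bounded by $2B$, since $\bbP(Z_f\in S)\le\bbP(C(X)\in S)+\bbP(-C(X)\in S)$. The only sampling quantity we need is the largest Wasserstein distance
\[
\Delta_n:=\sup_{\|f\|_\cF\le r_n}\int_{-M}^M\big|\bbP(Z_{f,n}>t)-\bbP(Z_f>t)\big|\,dt .
\]
It does not involve $\eta$, $\lambda$, $c$, $k$ or $\widehat C_n$.

\begin{lem}[Sampling Error]\label{lem:sample}
Suppose Assumption \ref{a:bdd} holds. Given $X$, let $N$ be Poisson with mean $2\sigma^2\|X\|^2$. For each integer $m\ge0$ and each $\delta\in(0,1)$, with probability at least $1-\delta$,
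\[
\Delta_n\le\frac{2M}{\sqrt n}\Big\{4r_n\sqrt{\bbP(N\ge m)}+3+\sqrt{m^p\log(1+2r_n\sqrt n)+\log(1/\delta)}\Big\}.
\]
\end{lem}

Write $a_n(\delta):=\sqrt{\log(2/\delta)}\,n^{-\beta/(2\beta+1)}$.

\begin{prop}[Regret Bound]\label{prop:main}
Under Assumptions \ref{a:bdd}--\ref{a:tune}, there are a constant $K$ and a deterministic sequence $\omega_n\to0$, both free of $c$, $M$ and $\delta$, with the following property. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$:
\begin{enumerate}[label=(\Roman*)]
\item $\cR(\widehat f_n)-\cR^*\le b_n:=(K+8\Lambda M\omega_n)\,a_n(\delta)+2^{q+2}c\,\eps_n$;
\item if $k=\infty$, or if $M\omega_na_n(\delta)+\eps_n\le\lambda_0$, then
\[
\cR(\widehat f_n)-\cR^*\le\cL(\widehat f_n,\widehat\eta_n,\widehat\lambda_n)-\cR^*\le b_n .
\]
\end{enumerate}
\end{prop}

Here and below, constants may depend on $k$, $B$, $K_\cA$, $\beta$, the tuning sequence, the kernel and the law of $X$. The conclusion stated by MQL is that, with probability at least $1-\delta$,
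\begin{equation}\label{eq:mql}
\cR(\widehat f_n)-\cR^*\le\cL(\widehat f_n,\widehat\eta_n,\widehat\lambda_n)-\cR^*\le K_0\,a_n(\delta)+K_1\eps_n,
\end{equation}
where, for constants $K_{ij}$ free of $c$ and $M$,
\begin{equation}\label{eq:const}
(K_0,K_1)=\begin{cases}
\Big(K_{01}\dfrac{c^{\frac{(q+1)(2q-1)}{q-1}+\frac12}}{(c-1)^{q+1/2}}M^{q+1/2},\ \ K_{11}\dfrac{c^{2q+1}}{(c-1)^{q-1}}M^{q-1}\Big),&k<\infty,\\[3mm]
\big(K_{02}\,cM^{3/2},\ K_{12}\,c\big),&k=\infty.
\end{cases}
\end{equation}

\begin{coro}[The Stated Constants]\label{coro:mql}
Under Assumptions \ref{a:bdd}--\ref{a:cte}, conclusion \eqref{eq:mql} holds with the constants \eqref{eq:const}. It holds for every $n$ if $k=\infty$, and for every $n\ge n_0$ if $k<\infty$, where $n_0$ depends on $\delta$ and on the problem. If $k\ge2$, the resulting bound on $\cR(\widehat f_n)-\cR^*$ holds for every $n$.
\end{coro}

For $n\ge n_0$ the proof gives more: $K_0$ can be replaced by $\sqrt2(K+1)$ and $K_1$ by $2^{q+2}c$. The factors that diverge as $c\downarrow1$ are not needed.

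\begin{rmk}[Amendments to the Printed Statement]\label{rmk:amend}
Corollary \ref{coro:mql} differs from Proposition 5 in the arXiv version of MQL in three ways.
\begin{enumerate}[label=\arabic*)]
\item MQL impose the approximation bound for small $\gamma$ and take $\gamma_n=O(n^{-1/(2\beta+1)})$. We read these as misprints. The first condition is empty because $\cA\le2M$, and the second shrinks the class to $\{0\}$.
\item They use $r(\gamma)=\gamma$ with no tail condition on $X$. The rate can then fail however $\gamma_n$ is chosen (Example \ref{eg:tail}). Assumption \ref{a:tune} covers both natural repairs. Case (I) keeps their constraint and includes bounded and Gaussian covariates. Case (II) constrains the squared norm and allows arbitrary covariates.
\item They state no restriction on $n$. For every finite $k$, conclusion \eqref{eq:mql} requires one (Example \ref{eg:zero}). With the constants \eqref{eq:const}, one can be required even for the bound on $\cR(\widehat f_n)-\cR^*$ alone (Example \ref{eg:const}).
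\end{enumerate}
\end{rmk}

\section{Counterexamples}

The examples in this section justify Remark \ref{rmk:amend}. They use the classical random-sign construction (Devroye et al., 1996, Chapter 7). Take $p=\sigma=1$ and $X=10J+W$, where $W$ is uniform on $[0,1]$ and independent of the cluster index $J\ge1$. Write $\pi_j=\bbP(J=j)$, and let $C$ have sign $s_j\in\{\pm1\}$ on cluster $j$.

The function $f_l=3\sum_{j\le l}s_j\kappa(10j,\cdot)$ has $\|f_l\|_\cF^2\le10l$. On each cluster $j\le l$ it satisfies $s_jf_l\ge3(e^{-1}-2\sum_{i\ge1}e^{-81i^2})>1$. Hence $Z_{f_l}=-|C(X)|$ on $\{J\le l\}$.

Take $\widehat C_n=C$, and select $\widehat f_n$ measurably from the pairs $(X_i,C(X_i))$. Let $G_n$ be sets of positive probability that meet only clusters with $\pi_j\le1/(4n)$. Then there are fixed signs for which
\begin{equation}\label{eq:unseen}
\bbP\big(\widehat f_n\text{ has the wrong sign on at least }1/8\text{ of the mass of }G_n\big)>1/5\quad\text{for infinitely many }n.
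\end{equation}
To see this, draw the signs by fair coins. Each cluster meeting $G_n$ is unobserved with probability at least $3/4$, and its sign is then independent of $\widehat f_n$. So the wrong fraction has mean at least $3/8$, and it is at least $1/8$ with probability at least $1/4$. The reverse Fatou lemma, applied over the signs, gives \eqref{eq:unseen}.

\begin{eg}[Heavy Tails]\label{eg:tail}
Let $k=\infty$, $c=2$, $r(\gamma)=\gamma$, $\pi_j=j^{-5/4}/\zeta(5/4)$ and $|C(X)|=1+W$. Assumptions \ref{a:bdd} and \ref{a:diff} hold. Assumption \ref{a:approx} holds with $\beta=1/2$, because $\rho(Z_{f_l})-\cR^*\le8\bbP(J>l)=O(l^{-1/4})$. Taking $\eta=-3/2$ in \eqref{eq:rho} gives $\cR^*\le-5/4$. The weight $w=2\cdot\one(W\le1/2)$ gives
\[
\cR(f)\ge-5/4+4\,\bbP(W\le1/2,\ f\text{ has the wrong sign at }X).
\]
Apply \eqref{eq:unseen} to $G_n=\{J>n^{4/5},\ W\le1/2\}$, whose mass is of order $n^{-1/5}$. For any sequence $\gamma_n$, there are signs for which the regret is at least of order $n^{-1/5}$ with probability above $1/5$, for infinitely many $n$. Conclusion \eqref{eq:mql} would give $O(n^{-1/4})$.
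\end{eg}

\begin{eg}[Large Robustness Constant]\label{eg:const}
Let $k=8/7$, so that $q=8$. Let $r(\gamma)=\gamma$, $\pi_j=2^{-j}$ and $|C(X)|=W/J$. Then $M=1$, $B=2$, and $X$ has all moments. Since $Z_{f_l}\le-|C(X)|+2/l$, Assumption \ref{a:approx} holds with $\beta=1$, uniformly in $c$.

At sample size $n$ take $c=2n^{1/64}$, $j=\lceil\log_2(4n)\rceil$, $t=n^{-1/8}$ and $G_n=\{J=j,\ W\ge1/2\}$. On the event in \eqref{eq:unseen}, the loss $-C\sign\widehat f_n$ is at least $1/(2j)$ on a set $S$ of mass at least $1/(128n)$. For large $n$ the distribution
\[
4jt\,\bbP(\,\cdot\mid S)+(1-4jt)\,\bbP(\,\cdot\mid W\le t)
\]
has a density ratio of $L^k$-norm at most $8j+n^{1/64}\le c$, and mean loss at least $2t-t$. As $\cR^*\le0$, the regret is at least $n^{-1/8}$. But \eqref{eq:const} would give $O(c^{79/7}n^{-1/3})=o(n^{-1/8})$.
\end{eg}

\begin{eg}[Degenerate Dual Variable]\label{eg:zero}
Let $k<\infty$, and take the distribution of Example \ref{eg:const} with some $s_j=-1$. Now let $\widehat C_n\equiv0$ with probability $1/n$, and $\widehat C_n=C$ otherwise. Assumption \ref{a:cte} holds. On the first event, $(f,0,0)$ solves \eqref{eq:erm} for every admissible $f$, while $\cL(f,0,0)=\infty$ for every positive $f$. Thus \eqref{eq:mql} can fail whenever $\delta<1/n$, whatever the constants.
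\end{eg}

\section{Discussion}

The proof separates robustness from sampling. All dependence on $(k,c)$ is in Lemma \ref{lem:transfer}, and the kernel is used only in Lemma \ref{lem:sample}. In particular, the oracle inequality \eqref{eq:oracle} below is deterministic and valid for any class of decision functions. One bound on $\Delta_n$ therefore serves all $(k,c)$ at once, which is useful when $c$ is chosen from calibration data, as MQL recommend.

Under Assumption \ref{a:tune}(II), the choice $m=0$ in Lemma \ref{lem:sample} already gives the rate, with no net and uniformly in the bandwidth. Positive $m$ is used only to cover case (I) and to make $\omega_n$ vanish. We have not tried to find the weakest tail condition in case (I), or the best power of $c$ below the threshold $n_0$.

\section*{Supplementary Material}

\subsection*{S.1\quad Proof of Lemma \ref{lem:transfer}}

If $k=\infty$, then $h_{\eta,\lambda}$ is $c$-Lipschitz and $\Lambda=c$, so (II) is immediate. Let $k<\infty$. Then $\lambda=\|(U-\eta)_+\|_q$ and $\rho(U)=\eta+c\lambda$.

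(I) For $t>0$, Minkowski's inequality gives
\[
\|(U-\eta+t)_+\|_q\le\lambda+t\,\bbP(U>\eta-t)^{1/q}.
\]
Since $\eta-t$ is no better than $\eta$ in \eqref{eq:rho}, we have $c\,\bbP(U>\eta-t)^{1/q}\ge1$. Letting $t\downarrow0$ gives $\bbP(U\ge\eta)\ge c^{-q}$, a familiar property of these risk measures (cf.\ Krokhmal, 2007). Let $Z\in\{U,V\}$ be the variable with a density, so that $\bbP(|Z-\eta|\le t)\le4Bt$. Then
\[
2\lambda_0=\int_0^\infty(c^{-q}-4Bt)_+\,dt\le\E\big[|Z-\eta|\,\one(U\ge\eta)\big]\le\E(U-\eta)_++\E|U-V|\le\lambda+\Delta+\eps .
\]

(II) The first inequality is the definition of $\rho$. By (I), $\mu\ge\lambda_0$. The function $h=h_{\eta,\mu}$ is nondecreasing and convex, with $h'(z)=c\{(z-\eta)_+/\mu\}^{q-1}$. Hence
\[
h(V)\le h(U+\eps+T)\le h(U)+\eps\,h'(U+\eps)+T\,h'(U+\eps+T).
\]
We bound the three terms.
\begin{itemize}
\item Since $\lambda\le\mu\le\lambda+\Delta+\eps$, we have $\E h(U)\le\eta+c\mu\le\rho(U)+c(\Delta+\eps)$.
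\item Since $\|(U+\eps-\eta)_+\|_q\le\lambda+\eps\le2\mu$, Jensen's inequality gives $\E h'(U+\eps)\le2^{q-1}c$.
\item The variable $(U-\eta)_+$ has $L^q$-norm $\lambda$ and lies in an interval of length $2M+2\eps$. So it is at most $\lambda+2M+2\eps$. Thus $(U+\eps+T-\eta)_+\le4\mu+4M$, and $h'(U+\eps+T)\le c(4+4M/\lambda_0)^{q-1}\le\Lambda$, where we used $4\le8BM$.
\end{itemize}
Taking expectations and using $c\le\Lambda$ proves (II). \qed

\subsection*{S.2\quad Proof of Lemma \ref{lem:sample}}

We quote three textbook facts. Let $\xi_i$ be independent fair signs.
\begin{itemize}
\item \textit{Symmetrization:} for a class of bounded functions, $\E\sup_g|(\E_n-\E)g|\le2\E\sup_g|n^{-1}\sum_i\xi_ig(X_i)|$.
\item \textit{Contraction:} if the $\varphi_i$ are 1-Lipschitz and vanish at $0$, then $\E\sup_u|\sum_i\xi_i\varphi_i(u_i)|\le2\E\sup_u|\sum_i\xi_iu_i|$ over any bounded subset of $\mathbb{R}^n$.
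\item \textit{Bounded differences:} if a function of $n$ independent variables changes by at most $b/n$ when one of them changes, it exceeds its mean by more than $b\sqrt{\log(1/\delta)/(2n)}$ with probability at most $\delta$.
\end{itemize}
See Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12) and McDiarmid (1989).

The Taylor expansion of the kernel (Steinwart et al., 2006) gives $\kappa(x,y)=\langle\Phi(x),\Phi(y)\rangle_{\ell^2}$, where
\[
\Phi_\alpha(x)=e^{-\sigma^2\|x\|^2}(\sqrt2\,\sigma x)^\alpha/\sqrt{\alpha!},\qquad\alpha\in\{0,1,\dots\}^p .
\]
Thus $\|\Phi(x)\|=1$, and each $f\in\cF$ equals $\langle v,\Phi\rangle$ for some $v$ with $\|v\|=\|f\|_\cF$. By the multinomial theorem, $\E\sum_{|\alpha|\ge m}\Phi_\alpha(X)^2=\bbP(N\ge m)$. Split $f=g+u$ into a \textit{head} $g$, which uses the at most $m^p$ coordinates with $|\alpha|<m$, and a \textit{tail} $u$. Both have coefficient norm at most $r_n$.

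Let $\phi_{t,f}(x):=\bbP(Z_f>t\mid X=x)$. This lies in $[0,1]$ and is a 1-Lipschitz function of $f(x)$. The integrand in $\Delta_n$ is $|(\E_n-\E)\phi_{t,f}|$. Fix $t$ and a head $g$. Symmetrization and contraction, applied to $\phi_{t,g+u}-\phi_{t,g}$, and then the Cauchy--Schwarz inequality give
\[
\E\sup_u|(\E_n-\E)\phi_{t,g+u}|\le\frac1{\sqrt n}+4\,\E\sup_u\Big|\frac1n\sum_i\xi_iu(X_i)\Big|\le\frac{1+4r_n\sqrt{\bbP(N\ge m)}}{\sqrt n}.
\]
Here $1/\sqrt n$ bounds the standard deviation of $\E_n\phi_{t,g}$. A supremum of integrals is at most the integral of the suprema. Hence the mean of
\[
Y_g:=\sup_u\int_{-M}^M|(\E_n-\E)\phi_{t,g+u}|\,dt
\]
is at most $2M$ times the last bound. Changing one observation changes $Y_g$ by at most $2M/n$.

By comparison of volumes, the ball of head coefficients has an $n^{-1/2}$-net with at most $(1+2r_n\sqrt n)^{m^p}$ points. Moving a head to the net changes $f$ uniformly by at most $n^{-1/2}$. Therefore $\Delta_n\le\max_gY_g+4M/\sqrt n$, with the maximum taken over the net. The bounded differences inequality and a union bound finish the proof. \qed

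\subsection*{S.3\quad Proof of Proposition \ref{prop:main}}

\textit{Step 1: transfer in both directions.} Fix the data and any $f$ with $\|f\|_\cF\le r_n$. Realize $Z_f$, $Z_{f,n}$ and $\widehat Z_{f,n}$ as their quantile functions on $(0,1)$. Then $T:=|Z_f-Z_{f,n}|\le2M$. Its mean is the area between the two distribution functions, so $\E T\le\Delta_n$. Replacing $C$ by $\widehat C_n$ moves each atom, and hence each quantile, by at most $\eps_n$. Thus Lemma \ref{lem:transfer} applies to $Z_f$ and $\widehat Z_{f,n}$ in either order.

Put $\widehat\mu_n:=\max(\widehat\lambda_n,\Delta_n+\eps_n)$ and $e_n:=2\Lambda\Delta_n+2^qc\,\eps_n$. The lemma, the optimality in \eqref{eq:erm}, and the lemma again give
\[
\cL_\psi(\widehat f_n,\widehat\eta_n,\widehat\mu_n)\le\rho(\widehat Z_{\widehat f_n,n})+e_n\le\rho(\widehat Z_{f,n})+e_n\le\rho(Z_f)+2e_n .
\]
Taking the infimum over $f$ bounds the left side by $\cR^*+\cA(\gamma_n)+2e_n$.

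\textit{Step 2: remove the randomization.} This step reproves the excess risk inequality of MQL. Given $X$, a correct assignment has loss $-|C(X)|$ and a wrong one has loss $|C(X)|$. Wherever $\sign f$ is wrong, the randomized assignment is wrong with probability at least $1/2$. Since $h_{\eta,\mu}$ is nondecreasing,
\[
2\cL_\psi(f,\eta,\mu)\ge\cL(f,\eta,\mu)+\E h_{\eta,\mu}(-|C(X)|)\ge\cL(f,\eta,\mu)+\cR^* .
\]
Also $\cR(f)\le\cL(f,\eta,\mu)$. Indeed, for each admissible weight $w$ and bounded $Z$, H\"older's inequality gives $\E[wZ]\le\eta+c\|(Z-\eta)_+\|_q\le\E h_{\eta,\mu}(Z)$. Combining these facts with Step 1,
\begin{equation}\label{eq:oracle}
\cR(\widehat f_n)-\cR^*\le\cL(\widehat f_n,\widehat\eta_n,\widehat\mu_n)-\cR^*\le2\cA(\gamma_n)+8\Lambda\Delta_n+2^{q+2}c\,\eps_n .
\end{equation}
If $k=\infty$, the third argument of $\cL$ is irrelevant. If $k<\infty$ and $\Delta_n+\eps_n\le\lambda_0$, then Lemma \ref{lem:transfer}(I) gives $\widehat\lambda_n\ge\lambda_0$, so $\widehat\mu_n=\widehat\lambda_n$.

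\textit{Step 3: insert the rates.} Use Lemma \ref{lem:sample} with $m=\lceil\gamma_n^{1/(p+1)}\rceil$. Then $m^p\log(1+2r_n\sqrt n)=o(\gamma_n)$. We also have $r_n^2\bbP(N\ge m)=o(\gamma_n)$. Under Assumption \ref{a:tune}(II), this holds because $m\to\infty$. Under Assumption \ref{a:tune}(I), $\E N^{p+1}$ is finite, being the mean of a polynomial of degree $p+1$ in $\|X\|^2$, and so
\[
\gamma_n\bbP(N\ge m)\le\E[N^{p+1}\one(N\ge m)]\to0 .
\]
Finally, $\sqrt{\gamma_n/n}\asymp\gamma_n^{-\beta}\asymp n^{-\beta/(2\beta+1)}$ and $\log(2/\delta)\ge\log2$. Hence $2\cA(\gamma_n)\le Ka_n(\delta)$, and $\Delta_n\le M\omega_na_n(\delta)$ with probability at least $1-\delta$, for $K$ and $\omega_n\to0$ as described. Substituting in \eqref{eq:oracle} proves both parts. \qed

\subsection*{S.4\quad Proof of Corollary \ref{coro:mql}}

Since $M\ge1/(2B)$, any power of $M$ is at most a constant multiple of any higher power. For $k=\infty$ we have $\Lambda=c$, and Proposition \ref{prop:main}(II) gives the claim.

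For $k<\infty$, replacing $c-1$ by $c$ in \eqref{eq:const} shows that
\[
K_0\ge K_{01}\,c^{\,q+3+2/(q-1)}M^{q+1/2},\qquad K_1\ge K_{11}\,c^{\,q+2}M^{q-1}.
\]
So $K_0\ge\sqrt2(K+1)$ and $K_1\ge2^{q+2}c$ for suitable $K_{01}$ and $K_{11}$. Choose $n_0$ such that, for $n\ge n_0$,
\[
8\Lambda M\omega_n\le1,\qquad M\omega_na_n(\delta/2)\le\lambda_0/2,\qquad\bbP(\eps_n>\lambda_0/2)\le\delta/2 .
\]
Proposition \ref{prop:main}(II) at level $\delta/2$ then gives \eqref{eq:mql}, because $a_n(\delta/2)\le\sqrt2\,a_n(\delta)$.

If $1<q\le2$, then $\Lambda M=(72B)^{q-1}c^{1+2q(q-1)}M^q$ and $1+2q(q-1)\le5\le q+3+2/(q-1)$. The last claim now follows from Proposition \ref{prop:main}(I), since $\omega_n$ is bounded. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\small
\item Aigner-Horev, E., Rosenberg, D., and Weiss, R. (2026), ``The sample complexity of distributionally robust PAC learning under Cressie--Read divergences,'' arXiv:2608.04686.
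\item Devroye, L., Gy\"orfi, L., and Lugosi, G. (1996), \textit{A Probabilistic Theory of Pattern Recognition}, Springer.
\item Duchi, J. C. and Namkoong, H. (2021), ``Learning models with uniform performance via distributionally robust optimization,'' \textit{Annals of Statistics}, 49, 1378--1406.
\item Kallus, N., Mao, X., Wang, K., and Zhou, Z. (2022), ``Doubly robust distributionally robust off-policy evaluation and learning,'' arXiv:2202.09667.
\item Krokhmal, P. A. (2007), ``Higher moment coherent risk measures,'' \textit{Quantitative Finance}, 7, 373--387.
\item Ledoux, M. and Talagrand, M. (1991), \textit{Probability in Banach Spaces}, Springer.
\item Lee, J., Park, S., and Shin, J. (2020), ``Learning bounds for risk-sensitive learning,'' arXiv:2006.08138.
\item Leqi, L., Huang, A., Lipton, Z. C., and Azizzadenesheli, K. (2022), ``Supervised learning with general risk functionals,'' arXiv:2206.13648.
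\item Mandal, D. (2026), ``Distributionally-robust policy learning with observational data,'' arXiv:2610.25591.
\item Manski, C. F. (2004), ``Statistical treatment rules for heterogeneous populations,'' \textit{Econometrica}, 72, 1221--1246.
\item McDiarmid, C. (1989), ``On the method of bounded differences,'' in \textit{Surveys in Combinatorics}, Cambridge University Press, 148--188.
\item Mo, W., Qi, Z., and Liu, Y. (2020), ``Learning optimal distributionally robust individualized treatment rules,'' arXiv:2006.15121.
\item Prashanth, L. A. and Bhat, S. P. (2019), ``A Wasserstein distance approach for concentration of empirical risk estimates,'' arXiv:1902.10709.
\item Qian, M. and Murphy, S. A. (2011), ``Performance guarantees for individualized treatment rules,'' \textit{Annals of Statistics}, 39, 1180--1210.
\item Steinwart, I., Hush, D., and Scovel, C. (2006), ``An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels,'' \textit{IEEE Transactions on Information Theory}, 52, 4635--4643.
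\item Zhou, X., Mayer-Hamblett, N., Khan, U., and Kosorok, M. R. (2017), ``Residual weighted learning for estimating individualized treatment rules,'' \textit{Journal of the American Statistical Association}, 112, 169--187.
\item Zhou, Z. and Liu, W. (2026), ``Rademacher complexity for distributionally robust learning,'' in \textit{Proceedings of the AAAI Conference on Artificial Intelligence}.
\end{list}

\end{document}
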